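\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{graybox}{colback=black!6,colframe=black!6}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{One Accumulator Suffices: Near-Optimal Boolean Training\\
without Smoothness or Per-Weight State}
\author{Claude}
\date{Autonomous unpublished manuscript}

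\begin{document}
\maketitle

\begin{abstract}
Boolean Logic Deep Learning (BOLD) trains $d$ Boolean weights by accumulating a
signal for each weight and flipping the weight when the evidence is strong. Its
convergence theorem has three limitations: (1) it needs a smooth loss and three
assumptions on the optimizer, (2) it converges at rate $T^{-1/2}$ to an error floor
proportional to $d$, and (3) it uses $d$ accumulators. We give a Boolean optimizer
with \emph{one accumulator in total}. For an arbitrary loss on the hypercube, and
unbiased estimates of its Boolean variation, the mean squared violation of local
optimality tends to zero at rate $T^{-2/3}$. With initial gap $\Delta$ and noise
variance $\sigma^2$, accuracy $\eps$ costs $O(\Delta\sigma^2\sqrt d/\eps^3)$
signals. This is optimal up to logarithmic factors, even among algorithms with
unlimited memory. For smooth losses and gradient signals the method reaches the
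unavoidable curvature floor, and $M$ accumulators lower the cost to
$O((1+\sqrt d/M)\Delta\sigma^2/\eps^3)$. We show that this trade-off is also tight
up to a logarithm for all $M\le\sqrt d$.
\end{abstract}

\section{Introduction}

Binary networks are usually trained through real latent weights, which forfeits
their memory advantage during training. Bop \cite{bop} and BOLD \cite{bold} act
directly on $w\in\{\pm1\}^d$ instead. The convergence theorem of Nguyen, Ocampo,
Askri, Leconte and Tran \cite{bold} (see also \cite{leconte}) states that
\begin{equation}\label{eq:bold}
 \frac1T\sum_{t<T}\E\|\nabla f(w_t)\|^2
 \le \frac{A^*}{T\eta}+B^*\eta+C^*\eta^2+\frac{Ld\kappa}{2}.
\end{equation}
Here $\eta$ is the learning rate, $A^*=2(f(w_0)-f_*)$, $B^*=2L\sigma^2$, and $C^*$
depends on a compression constant. There are six assumptions. The loss is bounded
below by $f_*$ (A.1) and $L$-smooth on $\Rb^d$ (A.2). The signal is an unbiased
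gradient with second moment at most $\sigma^2$ (A.3). The flip rule is a contractive
compressor (A.4), the accumulators are bounded by $\kappa$ (A.5), and rounding is
unbiased (A.6).

The loss of a Boolean network, however, is defined only on the hypercube and has no
natural smoothness constant. The last term of \eqref{eq:bold} does not decrease with
training. Finally, every one-bit weight still carries a multi-bit accumulator.

\begin{graybox}
\textbf{Summary:} We ask at what rate an arbitrary Boolean loss can be brought to
local optimality from noisy signals, and how much optimizer state this rate requires.
\end{graybox}

\paragraph{Contributions.} We answer both questions up to logarithmic factors.
Progress is measured by the residual $R(w)$, the Euclidean norm of the gains that
single flips still offer (Definition~\ref{def:res}).
\begin{itemize}
\item We design an optimizer with a single accumulator (\S\ref{sec:design}). Without
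A.2 and A.4--A.6, it satisfies
\[
 \frac1T\sum_{t<T}\E R(w_t)^2\le\frac{A^*}{T\eta}+2d\sigma^4\eta^2
\]
(Theorem~\ref{thm:main}). There is no floor and no term linear in $\eta$. With a
decreasing learning rate, the weights almost surely freeze at a point with $R=0$.
\item We prove that no algorithm, whatever its memory, improves on the resulting
number of signals by more than a polylogarithmic factor (Theorem~\ref{thm:lower}).
\item For smooth losses we obtain a speed-up linear in the number $M$ of
accumulators. The rate becomes dimension-free at $M=\sqrt d$
(Theorem~\ref{thm:many}).
\item We prove a matching lower bound for optimizers that retain a limited number of
bits from each signal (Theorem~\ref{thm:memory}).
\end{itemize}

\section{Does Boolean Training Need an Accumulator per Weight?}

The closest earlier work falls into three groups.

\paragraph{\textcircled{\small 1} Guarantees for discrete weights.}
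Error floors occur in the analysis of quantized training by Li et al.\ \cite{li} and
in that of ECO \cite{eco}, which keeps a momentum buffer in place of master weights.
The sharpest comparable result we know is the analysis of QAR by Xu, Li, Ma and Cui
\cite[Theorem~4]{qar}. For smooth losses and exact gradients, they bound the mean
squared \emph{feasible} gradient by $O(1/T)$ plus a floor, which is $L^2d$ at the
Boolean spacing, and they show that this floor is tight. Their stochastic extension
controls the noise through the mini-batch size. We do not claim that floor as new.
Tran \cite{tran} proves a finite-time bound for a sharpness-aware flip method. That
analysis is stated for exact finite differences and depends on a discrete Hessian.

\paragraph{\textcircled{\small 2} Local search.}
Greiner's PALO \cite{palo} finds approximate local optima of a bounded expected
utility by testing each neighbor on samples. A cubic dependence on $1/\eps$ is
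natural for such methods, since they make $1/\eps$ moves at $1/\eps^2$ samples each.
Our first lower bound combines the hidden paths used for noiseless local search
\cite{aldous,aaronson} with the rarely informative oracle of Arjevani et al.\
\cite{arjevani}.

\paragraph{\textcircled{\small 3} Small state.}
Bonin \cite{bonin} shortens the buffer of each binary weight to a few bits, so the
state is still linear in $d$. Our rule of holding one candidate until its counter
runs out is related to the Boyer--Moore vote \cite{boyer}, to Page's cumulative sums
\cite{page}, and most closely to sample-and-hold for signed streams \cite{cohen}.
Its analysis uses an identity of Kac \cite{kac}; see also Spitzer \cite{spitzer}.
The information inequality in our second lower bound follows work on estimation
under communication constraints \cite{han,acharya}.

\paragraph{Summary.} Table~\ref{tab} compares the guarantees. To our knowledge, no
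earlier result gives a near-optimal rate for noisy Boolean training with state
sublinear in $d$.

\begin{table}[h]
\centering\small
\caption{Guarantees on $\{\pm1\}^d$. The floor refers to the squared gradient in the
first row, to the squared feasible gradient in the other smooth rows, and to
single-flip gains otherwise.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Loss & Signal & Floor & Accumulators\\
\midrule
BOLD \cite{bold} & smooth, with A.4--A.6 & noisy gradient & $Ld\kappa/2$ & $d$\\
QAR \cite[Theorem~4]{qar} & smooth & exact gradient & $L^2d$ & none\\
PALO \cite{palo} & arbitrary & bounded samples & $0$ & $d$\\
\midrule
Theorem~\ref{thm:main} & arbitrary & noisy variation & $0$ & $1$\\
Theorem~\ref{thm:many} & smooth & noisy gradient & $L^2d$ & any $M\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proposed Method}

\subsection{Signal Model}

We identify Boolean values with $\pm1$, so that \textsc{xnor} is the coordinatewise
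product $\circ$. We write $w^S$ for $w$ with the coordinates in $S$ flipped, and
$w^i=w^{\{i\}}$. The coordinatewise positive part of $x$ is $x^+$, its restriction
to a set $B$ is $x_B$, and $\|\cdot\|$ is the Euclidean norm.

Let $f:\{\pm1\}^d\to\Rb$. A query at $w$ returns a fresh random \emph{signal}
$g\in\Rb^d$ whose law depends only on $w$. The optimizer knows a \emph{slack} vector
$\ell\in[0,\infty)^d$, which may be zero.

\begin{definition}\label{def:res}
The flip signal is $z=w\circ g-\ell$, the gain is $\gamma(w)=\E z$, and the residual
is $R(w)=\|\gamma(w)^+\|$.
\end{definition}

We assume the following throughout, for all $w$, with $\Delta,\sigma>0$.
\begin{itemize}
\item[B.1] $f(w_0)-\min f\le\Delta$.
\item[B.2] $\E\|z-\gamma(w)\|^2\le\sigma^2$.
\item[B.3] $f(w)-f(w^i)\ge2\gamma_i(w)$ for every $i$.
\end{itemize}
One more condition is used only when several weights flip together.
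\begin{itemize}
\item[B.4] $f(w)-f(w^S)\ge2\sum_{i\in S}\gamma_i(w)$ for every $S$.
\end{itemize}

\begin{example}[Arbitrary losses]\label{ex:var}
The Boolean variation of \cite{bold} is $f_i'(w)=w_i(f(w)-f(w^i))$. If
$\E g=f'(w)/2$ and $\ell=0$, then B.3 holds with equality for \emph{every} $f$. In
this case $R(w)=0$ exactly when no single flip lowers the loss.
\end{example}

\begin{example}[Smooth losses]\label{ex:smooth}
Let $f$ be $L$-smooth and $\E g=\nabla f(w)$. Then
$f(w^S)\le f(w)-2\sum_{i\in S}w_i\partial_if(w)+2L|S|$, so B.4 holds with
$\ell_i=L$. For B.3 it suffices to take $\ell_i=L_i\le L$, the Lipschitz constant of
$\partial_if$ along coordinate $i$. Thus A.1--A.3 imply B.1--B.4.
\end{example}

\subsection{Optimizer Design}\label{sec:design}

The building block is the \emph{trial} of Algorithm~\ref{alg}. It nominates one
weight and follows that weight for as long as the accumulated evidence favors a
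flip.

\begin{algorithm}[h]
\caption{A trial at $w$ on a block $B\subseteq\{1,\dots,d\}$, with parameters
$\eta$ and $N$.}\label{alg}
Read a flip signal $z$\;
Nominate $i\in B$ with probability $\eta z_i^+/(1+\eta\|z_B^+\|_1)$; with the
remaining probability, \Return nothing\;
$m\gets Uz_i$, where $U$ is uniform on $(0,1)$\;
\For{$n=2,\dots,N$}{
 Read a new flip signal $z$ and set $m\gets m+z_i$\;
 \lIf{$m\le0$}{\Return nothing}
}
\Return $i$\;
\end{algorithm}

\paragraph{One accumulator.} Iteration $t$ runs one trial at $w_t$ on all
coordinates. The returned coordinate, if there is one, is flipped.

\paragraph{Several accumulators.} With $M$ accumulators we work in phases of $2N$
signals, all read at the same point. Each phase starts by splitting the coordinates
into $M$ blocks with a fresh universal hash function \cite{carter}, so that two
distinct coordinates share a block with probability at most $1/M$. Each block runs
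consecutive trials on the common stream of signals. It starts trials only within the
first $N$ signals, and it stops once a trial returns a coordinate. At the end of the
phase all returned coordinates are flipped.

\begin{remark}[State]\label{rem:bits}
A trial stores an index, a step counter and $m$. The nomination can be made by
weighted reservoir sampling while the entries of $z$ are produced, so $z$ need not
be stored. Suppose that these entries are integer multiples of a unit $u$ and are at
most $Ju$, as is the case for counts of Boolean votes. Rounding $Uz_i$ up to a
multiple of $u$ then changes no decision. In that case $M$ trials occupy
$O(M\log(2dNJ))$ bits, including the hash function.
\end{remark}

\subsection{Mathematical Foundation}

Fix $w$ and let $z_1,z_2,\dots$ be independent flip signals at $w$. Put
\[
 S_n=z_1+\dots+z_n,\qquad Y_{n,i}=\Big(\min_{1\le r\le n}S_{r,i}\Big)^+ .
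\]
We say that $i$ is \emph{alive after $n$ signals} if it was nominated and $m$ was
positive after each of the first $n$ signals of the trial.

\begin{proposition}\label{prop:law}
For $i\in B$ and $n\le N$,
\[
 \Pb(i\text{ is alive after }n\text{ signals})
 =\E\frac{\eta Y_{n,i}}{1+\eta\|z_{1,B}^+\|_1},
 \qquad\text{and}\qquad
 \E Y_{n,i}=\E\Big(\frac{S_{n,i}}n\Big)^+ .
\]
\end{proposition}

Apart from the denominator, a trial therefore selects $i$ with probability
$\eta\,\E(S_{N,i}/N)^+$. This is the law we would get by averaging $N$ signals in $d$
accumulators and then sampling from the positive part of the average. The trial uses
one accumulator, and most trials end early. The proofs for this section are in
Appendix~\ref{app:upper}.

\subsection{Convergence Analysis}

\begin{theorem}[One accumulator]\label{thm:main}
Assume B.1--B.3. Let $0<\eta\le1/(\sigma\sqrt d)$, and put
$\eps=\eta\sigma^2\sqrt d$ and $N=\lceil\sigma^2/\eps^2\rceil$.
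\begin{enumerate}
\item For every $T\ge1$,
\begin{equation}\label{eq:main}
 \frac1T\sum_{t<T}\E\min\{R(w_t)^2,\ \sigma R(w_t)\}
 \le\frac{3\Delta}{2T\eta}+\frac74\,d\sigma^4\eta^2 .
\end{equation}
If $\E\|g\|^2\le\sigma^2$, as in A.3, the minimum equals $R(w_t)^2$.
\item If $T\ge\Delta\sigma^2\sqrt d/\eps^3$, then the right side of \eqref{eq:main}
is at most $\frac{13}4\eps^2$, and $\frac1T\sum_{t<T}\E R(w_t)\le\frac72\eps$. The
$T$ iterations read at most $7T$ signals in expectation.
\item Let iteration $t$ use a rate $\eta_t\in(0,1/(\sigma\sqrt d)]$ and the
corresponding $N_t$, where $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then
almost surely there are finitely many flips, and the final point has $R=0$.
\end{enumerate}
\end{theorem}

Stopping at a uniformly random iteration turns these averages into guarantees for a
single output, without storing past iterates.

\begin{theorem}[Several accumulators]\label{thm:many}
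Assume B.1--B.3, and also B.4 if $M\ge2$. Let $0<\eps\le\sigma$, and put
$D=1+\sqrt d/M$, $\eta=\eps/(D\sigma^2)$ and $N=\lceil\sigma^2/\eps^2\rceil$. The
points $w_0,w_1,\dots$ of the successive phases satisfy
\[
 \frac1P\sum_{p<P}\E R(w_p)\le\frac{6D\Delta}{P}+4\eps .
\]
In particular, the average is at most $10\eps$ after at most
$4(\sigma^2/\eps^2)\lceil D\Delta/\eps\rceil$ signals.
\end{theorem}

For the comparison with \eqref{eq:bold}, let $\nabla_+f(w)=(w\circ\nabla f(w))^+$.
Its norm is that of the feasible gradient of \cite{qar}.

\begin{corollary}\label{cor}
Assume A.1--A.3 only, and let $\Delta\ge f(w_0)-f_*$. For
$T\ge\Delta\sqrt d/\sigma$, one accumulator with $\ell_i=L_i$ and
$\eta=(\Delta/(d\sigma^4T))^{1/3}$ reads at most $7T$ signals in expectation and
gives
\[
 \Big(\frac1T\sum_{t<T}\E\|\nabla_+f(w_t)\|^2\Big)^{1/2}
 \le\Big(\sum_iL_i^2\Big)^{1/2}+2\Big(\frac{\Delta\sigma^2\sqrt d}{T}\Big)^{1/3}.
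\]
For $\eps\le\min\{\sigma,\Delta\}$, using $\lceil\sqrt d\rceil$ accumulators and
$\ell_i=L$ brings the average of $\E\|\nabla_+f\|$ down to $L\sqrt d+10\eps$ within
$12\Delta\sigma^2/\eps^3$ signals.
\end{corollary}

\begin{remark}[The measure]
Once A.4--A.6 are dropped, the full gradient has to be replaced. The loss
$(\sigma/c)\sin(cw_1)$ with exact gradients satisfies A.1--A.3 with $L=\sigma c$.
Its gradient has norm $\sigma|\cos c|$ at every vertex, which tends to $\sigma$ as
$L\to0$.
\end{remark}

\begin{remark}[The floor]
For gradient signals, the floor $\sum_iL_i^2$ is attained at every vertex by a loss
equal to $\frac12\sum_iL_iw_i^2$ on $[-1,1]^d$. The conclusion $R\to0$ is stronger
than reaching this floor, since it drives each coordinate of $\nabla_+f$ down to its
own $L_i$. In the analysis of \cite{bold}, a flip requires $\eta\kappa\ge1$. The
right side of \eqref{eq:bold} is then at least
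$2L\sigma^2\eta+Ld/(2\eta)\ge2L\sigma\sqrt d$, for all $\eta$ and $T$. Since
$\|\nabla_+f\|\le\sigma$, our limiting bound is
$\min\{\sigma^2,\sum_iL_i^2\}\le L\sigma\sqrt d$.
\end{remark}

\section{Complexity Lower Bounds}

Write $H=\Delta\sigma^2\sqrt d/\eps^3$. By Theorem~\ref{thm:main}, one accumulator
reaches $\E R\le\eps$ with $O(1+H)$ signals. We first show that extra memory gains
little on arbitrary losses. The algorithms in this section may be randomized and may
query any vertices. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Unlimited memory]\label{thm:lower}
Let $0<\eps\le\sigma$ and $k=\max\{14,\lceil4\log_2H\rceil\}$. Suppose that $d\ge2k$
and $\Delta\sqrt d\ge8k^{3/2}\eps$. Consider the instances of Example~\ref{ex:var}
that satisfy B.2 and $\max f-\min f\le\Delta$. If an algorithm outputs $\hat w$ with
$\E R(\hat w)\le\eps$ on all of them, then on one of them it reads more than
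$H/(2^{13}k^{9/2})$ signals in expectation.
\end{theorem}

Under B.4 memory does help, and Theorem~\ref{thm:many} captures by how much.

\begin{definition}
An optimizer is \emph{$b$-bit} if it maps each signal to a message of $b\ge1$ bits,
using its random seed and the earlier messages, and if its queries and output are
functions of the seed and the messages.
\end{definition}

Such an optimizer may keep all its messages. In the setting of
Remark~\ref{rem:bits}, our optimizer is $b$-bit with $b=O(M\log(2dNJ))$: the message
is the new state of its $M$ trials.

\begin{theorem}[Limited state]\label{thm:memory}
Let $0<\eps\le\sigma/8$ and $\Delta\ge8\eps\sqrt d$, and let
$d\ge\max\{512,64\ln H\}$ be even. For every $b$-bit optimizer that reads at most
$H/(2^{23}b)$ signals, there is an instance satisfying B.1--B.4, with $J=1$, on
which $\E R(\hat w)>\eps$. If $\Delta=8\eps\sqrt d$, the instance can be taken to be
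a quadratic as in Example~\ref{ex:smooth}, for any given $L>0$.
\end{theorem}

For all $1\le M\le\sqrt d$, the bound of Theorem~\ref{thm:many} is thus within a
factor $O(\log(dN))$ of the best possible for its number of bits.

\section{Conclusions}

A single accumulator drives the residual of any Boolean loss to zero, at a rate that
unlimited memory improves only by logarithmic factors. Smoothness is not needed for
convergence. Its benefit is that it permits simultaneous flips, and about $\sqrt d$
accumulators then give a dimension-free rate.

\paragraph{Limitations.}
The results concern a new flip rule, not the unmodified optimizer of \cite{bold},
and we report no experiments. The guarantees are local, and $\sigma$ and $\ell$ must
be known. Like A.3, condition B.3 is an assumption on the signal: backpropagation
through threshold activations need not satisfy it with zero slack.
Theorem~\ref{thm:many} controls the mean of $R$ rather than its mean square. Within
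the class of smooth losses, we show that the trade-off is tight only for $\Delta$ of
order $\eps\sqrt d$.

\appendix

\section{Convergence Proofs}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:law}}

Condition on the signals and on the nomination of $i$, so that $z_{1,i}>0$. The
variable $V=(1-U)z_{1,i}$ is uniform on $(0,z_{1,i})$. After $r$ signals the
accumulator equals $S_{r,i}-V$. Hence $i$ is alive after $n$ signals exactly when
$V<\min_{r\le n}S_{r,i}$, which has probability $Y_{n,i}/z_{1,i}$. Multiplying by
the nomination probability gives the first formula.

The second formula is a form of Kac's identity, and we include a proof. Extend real
numbers $x_1,\dots,x_n$ periodically, with partial sums $s_0=0,s_1,s_2,\dots$. We
claim that
\begin{equation}\label{eq:cyc}
 \sum_{j=0}^{n-1}\Big(\min_{1\le r\le n}(s_{j+r}-s_j)\Big)^+=s_n^+ .
\end{equation}
If $s_n\le0$, every term vanishes, as we see by taking $r=n$. Otherwise let
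$I_j=\min_{r\ge j}s_r$. Since $s_{r+n}=s_r+s_n>s_r$, the $j$th term is
$(I_{j+1}-s_j)^+$. This equals $I_{j+1}-I_j$, because $I_j=\min\{s_j,I_{j+1}\}$. The
sum is therefore $I_n-I_0=s_n$.

Apply \eqref{eq:cyc} to $x_r=z_{r,i}$. All cyclic shifts have the same law, so
$n\E Y_{n,i}=\E S_{n,i}^+$. \qed

\subsection{Estimates for One Trial}

Fix $w$, and write $\gamma=\gamma(w)$, $R=R(w)$ and
$\sigma_i^2=\operatorname{Var}z_{1,i}$. For $0<\eps\le\sigma$ and
$N=\lceil\sigma^2/\eps^2\rceil$, define
\[
 h=\frac{\eps}{\sigma^2},\qquad a_n=\E Y_n,\qquad \alpha=\sum_{n=1}^{N-1}a_n,\qquad
 G=\E\frac{\langle\gamma^+,Y_N\rangle}{1+h\|z_1^+\|}.
\]
Let $\pi_{B,i}$ be the probability that a trial on $B$ returns $i$, and let $\tau_B$
be its expected number of signals. A trial reads signal $n+1\le N$ exactly when its
candidate is alive after $n$ signals. So Proposition~\ref{prop:law} gives
\begin{equation}\label{eq:trial}
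 \pi_{B,i}=\E\frac{\eta Y_{N,i}}{1+\eta\|z_{1,B}^+\|_1}\le\eta a_{N,i},
 \qquad \tau_B\le1+\eta\|\alpha_B\|_1 .
\end{equation}

\begin{lemma}\label{lem:est}
The following bounds hold.
\begin{enumerate}
\item $\gamma_i^+\le a_{n,i}\le\gamma_i^++\sigma_i/\sqrt n$.
\item $1+h\|\alpha\|\le3+R/\eps$.
\item $\sum_{i:\gamma_i<0}|\gamma_i|\,a_{N,i}\le\sigma^2/(4N)$.
\item If $R\ge\eps$, then $G\ge\frac13\min\{R^2,R/h\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:law}, $a_{n,i}=\E(\gamma_i+\zeta)^+$, where $\zeta$ has
mean zero and variance $\sigma_i^2/n$.

(1) Use Jensen's inequality and $(\gamma_i+\zeta)^+\le\gamma_i^++|\zeta|$.

(2) By (1), $\|a_n\|\le R+\sigma/\sqrt n$. Hence
$\|\alpha\|\le(N-1)R+2\sigma\sqrt{N-1}$. Now use $N-1\le\sigma^2/\eps^2$.

(3) For $c>0$ we have $c(\zeta-c)^+\le\zeta^2/4$. Take $c=|\gamma_i|$, take
expectations, and sum over $i$.

(4) Let $X=\langle\gamma^+,Y_N\rangle$. Then $0\le X\le R\|z_1^+\|$, and
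$\E X\ge R^2$ by (1). Coordinatewise, $z_1^+\le|\gamma^++z_1-\gamma|$, so
$\E\|z_1^+\|^2\le R^2+\sigma^2$. By Cauchy--Schwarz, and since $x^2/(x+c)$ increases
with $x>0$,
\[
 G\ge\frac{(\E X)^2}{\E[X(1+h\|z_1^+\|)]}
 \ge\frac{R^4}{R^2+hR(R^2+\sigma^2)}=\frac{R^3}{R+hR^2+\eps}.
\]
For $R\ge\eps$ the last denominator is at most $3R\max\{1,hR\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Here $h=\eta\sqrt d$ and $\eps\le\sigma\le1/h$. The block contains all coordinates,
and we omit it from the notation. Put $\psi=\min\{R^2,\sigma R\}$. Since
$\eta\|x\|_1\le h\|x\|$, equation \eqref{eq:trial} and Lemma~\ref{lem:est}(2) give
\begin{equation}\label{eq:one}
 \sum_i\gamma_i^+\pi_i\ge\eta G,\qquad \tau\le3+R/\eps .
\end{equation}

(1) We always have $G\ge(\psi-\eps^2)/3$. For $R\ge\eps$ this follows from
Lemma~\ref{lem:est}(4), and for $R<\eps$ the right side is negative. Let $w'$ be the
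next iterate. By B.3, \eqref{eq:one} and Lemma~\ref{lem:est}(3),
\[
 f(w)-\E f(w')\ge2\sum_i\gamma_i\pi_i
 \ge2\eta\Big(\frac{\psi-\eps^2}3-\frac{\eps^2}4\Big)
 =\frac{2\eta}3\Big(\psi-\frac74\eps^2\Big).
\]
Summing over the iterations and using B.1 proves \eqref{eq:main}. If
$\E\|g\|^2\le\sigma^2$, then $R\le\|\E g\|\le\sigma$ because $\ell\ge0$. In that
case $\psi=R^2$.

(2) The hypothesis says that $\Delta/(T\eta)\le\eps^2$, which gives the bound
$\frac{13}4\eps^2$. Both $R^2$ and $\sigma R$ are at least $\eps R-\eps^2/4$. So the
average of $\E R(w_t)$ is at most $\frac72\eps$. By \eqref{eq:one}, the expected
number of signals is at most $(3+\frac72)T$.

(3) Let $\eps_t=\eta_t\sigma^2\sqrt d$. By \eqref{eq:trial} and
Lemma~\ref{lem:est}(1), iteration $t$ flips a coordinate with $\gamma_i(w_t)\le0$
with probability at most
\[
 \eta_t\sigma\sqrt{d/N_t}\le\eta_t\eps_t\sqrt d=d\sigma^2\eta_t^2 .
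\]
By the Borel--Cantelli lemma, this happens finitely often almost surely. Every other
flip strictly lowers $f$, by B.3. The hypercube is finite, so there are finitely
many flips.

Now fix $w$ with $R=R(w)>0$. For all large $t$ we have $\eps_t\le R$. Since
$\gamma_i^+\le R$, equation \eqref{eq:one} and Lemma~\ref{lem:est}(4) show that
iteration $t$ then leaves $w$ with probability at least $\eta_t\min\{R,\sigma\}/3$.
As $\sum\eta_t=\infty$, the probability of staying at $w$ forever from a given time
is zero. A union bound over $w$ and that time completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Now $h=\eta D$. Consider a phase at $w$, and first condition on the hash function.
Let $\nu_B\in[1,N]$ be the expected number of trials started in block $B$. Whether a
trial starts at a given signal is decided before that signal is read. Summing over
the starting times, we find that the block returns $i$ with probability
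$\nu_B\pi_{B,i}$, and that its trials have expected total length $\nu_B\tau_B$.

This total length is always at least $N$. Indeed, either some trial succeeds and has
length $N$, or the trials cover the first $N$ signals. By \eqref{eq:trial},
\[
 \nu_B\ge\max\Big\{1,\ \frac N{1+\eta\|\alpha_B\|_1}\Big\}.
\]

Next we average over the hash function, which is independent of the signals. Let
$B(i)$ be the block of $i$. For any fixed vector $x\ge0$,
\[
 \E_{\rm hash}\|x_{B(i)}\|_1\le x_i+\|x\|_1/M\le D\|x\| .
\]
The functions $1/(1+s)$ and $1/((1+s)(1+t))$ are convex and decreasing for
$s,t\ge0$. Apply Jensen's inequality to each, with $s=\eta\|z_{1,B(i)}^+\|_1$ and
$t=\eta\|\alpha_{B(i)}\|_1$, and use Lemma~\ref{lem:est}(2). The probability $q_i$
that the phase flips $i$ then satisfies
\begin{equation}\label{eq:q}
 \eta\max\Big\{1,\frac N{3+R/\eps}\Big\}\,\E\frac{Y_{N,i}}{1+h\|z_1^+\|}
 \ \le\ q_i\ \le\ N\eta\,a_{N,i}.
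\end{equation}

Suppose that $R\ge\eps$. If $hR\le1$, then $G\ge R^2/3$ and
$N/(3+R/\eps)\ge N\eps/(4R)\ge1/(4hR)$. If $hR>1$, then $G\ge R/(3h)$. In both cases
\eqref{eq:q} gives $\sum_i\gamma_i^+q_i\ge\eta R/(12h)=R/(12D)$. Hence, for every
value of $R$,
\[
 \sum_i\gamma_i^+q_i\ge\frac{R-\eps}{12D},\qquad
 \sum_{i:\gamma_i<0}|\gamma_i|q_i\le\frac{\eta\sigma^2}4=\frac{\eps}{4D},
\]
where the second bound uses Lemma~\ref{lem:est}(3). By B.4, or by B.3 if $M=1$, the
phase lowers the loss in expectation by at least
$2\sum_i\gamma_iq_i\ge(R-4\eps)/(6D)$. Summing over the phases proves the
inequality. For the last claim, take $P=\lceil D\Delta/\eps\rceil$ and note that
$2N\le4\sigma^2/\eps^2$. \qed

\subsection{Proof of Corollary~\ref{cor}}

In Example~\ref{ex:smooth} we have $0\le\nabla_+f\le\ell+\gamma^+$ coordinatewise,
so $\|\nabla_+f\|\le\|\ell\|+R$. The stated $\eta$ gives
$\eps=(\Delta\sigma^2\sqrt d/T)^{1/3}\le\sigma$. The first claim follows from
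Theorem~\ref{thm:main}(1)--(2) and Minkowski's inequality. The second follows from
Theorem~\ref{thm:many}, since $D\le2$ and
$\lceil2\Delta/\eps\rceil\le3\Delta/\eps$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A Chain of Keys}

Both bounds use the following construction. A point $x=(u,v)$ consists of two
registers in $\{\pm1\}^k$. Write $x^{(j)}=u$ for odd $j$ and $x^{(j)}=v$ for even
$j$, and let $\dist$ be the Hamming distance. Draw independent uniform \emph{keys}
$y_1,\dots,y_K\in\{\pm1\}^k$, and fix a radius $\rho\ge0$. The \emph{level} of $x$
is
\[
 \lambda(x)=\max\{j\le K:\dist(x^{(j)},y_j)\le\rho\},
\]
with $\lambda(x)=0$ if there is no such $j$. We define $\lambda_r(x)$ in the same
way, using only $j\le r$. With $\lambda=\lambda(x)$, put
\[
 F^0(x)=k(K-\lambda),\qquad
 F(x)=\begin{cases}
 k(K-\lambda-1)+\dist(x^{(\lambda+1)},y_{\lambda+1}),&\lambda<K,\\
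 0,&\lambda=K.\end{cases}
\]
Then $0\le F\le F^0\le kK$ and $F^0-F\le k$.

\begin{lemma}\label{lem:chain}
Let $\lambda(x)=j-1<K$. Then $\dist(x^{(j)},y_j)>\rho$. If $x'$ differs from $x$
only in the register $x^{(j)}$, then
\[
 F(x)-F(x')\ge\dist(x^{(j)},y_j)-\dist(x'^{(j)},y_j).
\]
\end{lemma}

\begin{proof}
The first claim holds by maximality of the level. The other register is unchanged,
so $\lambda(x')\ge j-1$. If $\lambda(x')=j-1$, the inequality is an equality.
Otherwise $F(x')\le F^0(x')\le k(K-j)=F(x)-\dist(x^{(j)},y_j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The loss.} Take $\rho=0$ and
\[
 n=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad \delta=\frac{2\eps}{\sqrt n},\qquad
 K=\Big\lfloor\frac{\Delta}{2\delta k}\Big\rfloor,\qquad
 p=\min\Big\{1,\frac{8k^3\eps^2}{\sigma^2}\Big\}.
\]
Since $n\ge d/(4k)$, we have
$\Delta/(2\delta k)\ge\Delta\sqrt d/(8k^{3/2}\eps)\ge1$. It follows that
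\begin{equation}\label{eq:Kp}
 H/(128k^{9/2})\le K/p\le H .
\end{equation}
Choose $2k$ disjoint groups of $n$ weights. Let $x(w)\in\{\pm1\}^{2k}$ list the
product of the weights in each group, and put $f(w)=2\delta F(x(w))$. Then
$0\le f\le\Delta$. Let $\gamma_i(w)=(f(w)-f(w^i))/2$.

If $\lambda(x(w))<K$, Lemma~\ref{lem:chain} gives a bit of $x(w)$ whose flip lowers
$F$ by at least $1$. Each of the $n$ weights in that group has gain at least
$\delta$. Hence
\begin{equation}\label{eq:big}
 \lambda(x(w))<K\quad\Longrightarrow\quad R(w)\ge\delta\sqrt n=2\eps .
\end{equation}

\paragraph{The signal.} Define $\gamma^0$ like $\gamma$, with $F^0$ in place of $F$.
Then $\|\gamma-\gamma^0\|^2\le2kn(\delta k)^2=8k^3\eps^2$. Let $c_1,c_2,\dots$ be
independent Bernoulli($p$) coins. Query $t$ is answered by $g=w\circ z$, where
\[
 z=\gamma^0(w)+\frac{c_t}p\big(\gamma(w)-\gamma^0(w)\big).
\]
This has mean $\gamma(w)$ and variance at most $(1/p-1)\,8k^3\eps^2\le\sigma^2$.

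\paragraph{The argument.} Suppose that, for every choice of keys, the algorithm
reads at most $K/(64p)$ signals in expectation. Stop it if it asks for more than
$Q=\lfloor K/(8p)\rfloor$ signals. By Markov's inequality this happens with
probability at most $1/8$. After padding, the stopped algorithm makes exactly $Q$
queries. We regard its output as point number $Q+1$.

Let $r_t=\min\{K,c_1+\dots+c_{t-1}\}$. In an \emph{ideal} run, query $t$ is answered
by the same formulas with $\lambda_{r_t}$ in place of $\lambda$. That answer depends
only on $y_1,\dots,y_{r_t}$ if $c_t=0$, and on at most one more key if $c_t=1$.
Condition on the seed and the coins. By induction, the image $x_t$ of point $t$ is a
function of $y_1,\dots,y_{r_t}$. So for $j>r_t$,
\[
 \Pb\big(\dist(x_t^{(j)},y_j)\le1\big)=(k+1)2^{-k}.
\]
We have $K\le H$, $Q+1\le H$ and $H^2\le2^{k/2}$. Hence one of these events occurs
with probability at most $(k+1)2^{-k/2}\le1/8$.

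If none occurs, then $\lambda_{r_t}=\lambda$ at $x_t$ and at all its neighbors, for
every $t$. The ideal and real runs then coincide, and the output has level at most
$r_{Q+1}$. Moreover, $\Pb(r_{Q+1}=K)\le pQ/K\le1/8$.

The output of the original algorithm therefore has level below $K$ with probability
at least $5/8$. By \eqref{eq:big}, some choice of keys gives
$\E R(\hat w)\ge5\eps/4$, a contradiction. The theorem follows from \eqref{eq:Kp}.
\qed

\subsection{Learning One Key from Short Messages}

Call a point of $\{\pm1\}^k$ \emph{close} to $y$ if its distance from $y$ is at most
$k/4$. By Hoeffding's inequality, a fixed point is close to a uniform $y$ with
probability at most $e^{-k/8}$. The information bound in the next proof is of the
type developed in \cite{han,acharya}.

\begin{lemma}\label{lem:info}
Let $k\ge256$ and $0<\beta\le1/2$, and let $y$ be uniform on $\{\pm1\}^k$. Given
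$y$, let $\xi_1,\dots,\xi_\tau\in\{\pm1\}^k$ be independent, with independent
coordinates and mean $\beta y$. Let $\Pi_t$ be a $b$-bit function of
$(\Pi_1,\dots,\Pi_{t-1},\xi_t)$. Suppose that $\tau\le k/(2^{13}\beta^2b)$ and
$\ln(\tau+1)\le k/16$. Then a list of $\tau+1$ points computed from
$\Pi=(\Pi_1,\dots,\Pi_\tau)$ contains a point close to $y$ with probability at most
$1/8$.
\end{lemma}

\begin{proof}
Let $P_y$ be the law of $\Pi$ given $y$. By independence of the coordinates of $y$
and convexity of relative entropy,
\[
 I(y;\Pi)\le\sum_iI(y_i;\Pi\mid y_{-i})\le\E\sum_i\KL(P_y\,\|\,P_{y^i}).
\]
Fix $y$ and the first $t-1$ messages, and write $\xi=\xi_t$. Let $P$ and $P_i$ be
the laws of $\Pi_t$ under $y$ and $y^i$. The likelihood ratio of $\xi$ under $y^i$
against $y$ is
\[
 \frac{1-\beta y_i\xi_i}{1+\beta y_i\xi_i}
 =1-\frac{2\beta y_i}{1-\beta^2}(\xi_i-\beta y_i)\ \ge\ \frac13 .
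\]
For a message $\mu$ with $P(\mu)>0$, put $v(\mu)=\E_y[\xi-\beta y\mid\Pi_t=\mu]$.
Then $P_i(\mu)\ge P(\mu)/3$ and $|P_i(\mu)/P(\mu)-1|\le\frac83\beta|v_i(\mu)|$.
Therefore
\[
 \sum_i\KL(P\|P_i)\le\sum_{i,\mu}\frac{(P(\mu)-P_i(\mu))^2}{P_i(\mu)}
 \le\frac{64}3\beta^2\sum_\mu P(\mu)\|v(\mu)\|^2 .
\]
For $v=v(\mu)$, Jensen's inequality and Hoeffding's lemma give
\[
 P(\mu)e^{\|v\|^2}\le\E_ye^{\langle v,\xi-\beta y\rangle}\le e^{\|v\|^2/2}.
\]
So $\|v(\mu)\|^2\le2\ln(1/P(\mu))$, and $\sum_\mu P(\mu)\|v(\mu)\|^2\le2b\ln2$. The
chain rule for relative entropy now gives $I(y;\Pi)\le30\beta^2b\tau\le k/256$.

If $\Pi$ were independent of $y$, the list would succeed with probability at most
$(\tau+1)e^{-k/8}\le e^{-k/16}$. By data processing, its true success probability
$q$ satisfies $qk/16-\ln2\le I(y;\Pi)$. Since $\ln2\le k/256$, we get $q\le1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}

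\paragraph{The instance.} Take $k=d/2$, $x=w$, $\rho=k/4$ and
\[
 a=\frac{4\eps}{\sqrt k},\qquad s=\frac{\sigma}{\sqrt k},\qquad
 \beta=\frac as\le\frac12,\qquad K=\Big\lfloor\frac\Delta{2ak}\Big\rfloor\ge1,\qquad
 \tau=\Big\lfloor\frac k{2^{13}\beta^2b}\Big\rfloor .
\]
Let $f=2aF$, so that $0\le f\le\Delta$, and let $\ell=0$. Let $\Gamma\ge ak(K+1)$ be
a multiple of $s$.

At a point of level $j-1<K$, draw $\xi\in\{\pm1\}^k$ with independent coordinates
and mean $\beta y_j$. The flip signal is $-s\,w^{(j)}\circ\xi$ on the register
$w^{(j)}$, and $-\Gamma$ on every other coordinate. At level $K$ it is $-\Gamma$
everywhere. The variance is at most $ks^2=\sigma^2$, and $J=1$ with unit $s$.

We check B.4. If $S$ lies in the register $w^{(j)}$, it is Lemma~\ref{lem:chain},
because the gains there are $-a\,w^{(j)}\circ y_j$. If $S$ contains a coordinate of
gain $-\Gamma$, then
\[
 2\sum_{i\in S}\gamma_i\le2ak-2\Gamma\le-2akK\le f(w)-f(w^S).
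\]
At every level below $K$, Lemma~\ref{lem:chain} also gives $R>a\sqrt{k/4}=2\eps$.

Let the optimizer read $Q\le H/(2^{23}b)$ signals. Since $H\ge8d\sigma^2/\eps^2$,
each of $Q+1$, $K$ and $\tau+1$ is at most $H$. As $k\ge\max\{256,32\ln H\}$, the
numerical hypotheses of Lemma~\ref{lem:info} hold. Also,
\begin{equation}\label{eq:budget}
 \frac{K(\tau+1)}2
 \ge\frac12\cdot\frac{\Delta}{16\eps\sqrt k}\cdot\frac{k\sigma^2}{2^{17}b\eps^2}
 \ge\frac H{2^{23}b}\ge Q .
\end{equation}

\paragraph{The ideal run.} Keep a counter $r$, initially $0$. When a point $w$ is
submitted, first increase $r$ by one if $r<K$ and $w^{(r+1)}$ is close to $y_{r+1}$.
Then answer using $\lambda_r(w)$ as the level. The output counts as a last,
unanswered point.

While $r\le j-2$, the run does not involve $y_j$. So the probability that, for some
$j$, a point submitted while $r\le j-2$ has $w^{(j)}$ close to $y_j$ is at most
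\[
 (Q+1)Ke^{-k/8}\le H^{-2}\le1/8 .
\]
Outside this event the ideal and real runs coincide, and the level of the output is
at most the final value of $r$.

\paragraph{The stages.} Stage $j$ consists of the signals delivered while $r=j-1$.
Call it \emph{short} if $r$ reaches $j$ after at most $\tau$ such signals. When the
stage begins, $y_j$ is uniform and independent of the history.

Condition on that history, the seed, the earlier keys, and the noise used for
answers at levels below $j-1$. Continue for $\tau$ signals with the counter frozen at
$j-1$, padding with constant messages if the optimizer halts. This agrees with the
ideal run until the stage ends. Each message is a function of the earlier messages
and of a fresh vector $\xi$ with mean $\beta y_j$. At most $\tau+1$ points are
submitted, and they are functions of the messages. By Lemma~\ref{lem:info}, the stage
is short with probability at most $1/8$.

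If $r$ reaches $K$, then at least $K/2$ stages are short, by \eqref{eq:budget}. By
Markov's inequality this has probability at most $1/4$. So the real output has level
below $K$ with probability at least $5/8$, and some choice of keys gives
$\E R(\hat w)>\eps$.

\paragraph{The quadratic instance.} Let $\Delta=8\eps\sqrt d$. Define $a$, $s$,
$\beta$ and $\tau$ as above, but with $k=d$. For a single uniform key $y$, take
\[
 f(w)=\frac L2\|w\|^2-a\langle y,w\rangle,\qquad g=Lw-s\xi,\qquad \ell_i=L,
\]
where $\xi$ has independent $\pm1$ coordinates and mean $\beta y$. The signal is an
unbiased gradient with variance at most $\sigma^2$, and $z=-s\,w\circ\xi$. On the
hypercube, $\max f-\min f=2ad=\Delta$. Moreover, $R(w)=a\sqrt{\dist(w,y)}$, which
exceeds $2\eps$ unless $w$ is close to $y$.

Here $H=8d\sigma^2/\eps^2$, so $Q\le\tau$. Conditioning on the seed and applying
Lemma~\ref{lem:info}, we find that the output is close to $y$ with probability at
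most $1/8$. Hence $\E R(\hat w)\ge7\eps/4$ for some $y$. \qed

\end{document}
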